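# Sparse 3-Spanners Need Ω(n^{5/3}) Bits in Asynchronous and Polynomial-Time KT₁ Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Every $n$-node graph has a 3-spanner with $O(n^{3/2})$ edges. Robinson (SODA 2021) used the *local information cost* to show that finding one in polynomial time takes $\tilde\Omega(n^{5/4})$ bits under the $\mathsf{KT}_1$ assumption, where nodes initially know their neighbors' IDs. This method cannot give a bound above the output size of $\tilde O(n^{3/2})$ bits.

We show that the communication complexity is polynomially larger than the output. Any randomized algorithm that, with probability at least $1/2$, finds a 3-spanner with $O(n^{5/3-\epsilon})$ edges, for a fixed $\epsilon>0$, must send $\Omega(n^{5/3})$ bits. Here every message counts as at least $\log n$ bits. The bound holds for asynchronous algorithms and for synchronous algorithms with polynomially many rounds. It allows all-to-all communication and requires only one endpoint to know each spanner edge. It answers two of Robinson's open problems negatively, one of them for stretch 3. We also give versions for sparser inputs, vertex-fault-tolerant spanners, and short distance labels of stretch below 5.

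## 1 Introduction

How much must the nodes of a network communicate in order to discard most of its edges while roughly preserving distances? The answer depends on their initial knowledge. If nodes do not know their neighbors, even broadcast takes $\Omega(m)$ messages on graphs with $m$ edges [KPP+15]. Under the $\mathsf{KT}_1$ assumption [AGPV90], each node starts with the IDs of its neighbors, and a minimum spanning tree can be found with $\tilde O(n)$ bits [KKT15]. Lower bounds are difficult in this setting. Each edge is known to two nodes, and an algorithm can make their contributions cancel in a linear sketch.

A *$k$-spanner* of an unweighted graph $G$ is a spanning subgraph $H$ with $\mathrm{dist}_H\le k\cdot\mathrm{dist}_G$ [PS89]. Every graph has a $(2t-1)$-spanner with $O(n^{1+1/t})$ edges [ADD+93]. The algorithm of Baswana and Sen [BS07] finds one of nearly this size in few rounds, but it communicates over every edge.

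Robinson [Rob21] proved that polynomial-time $\mathsf{KT}_1$ algorithms for this problem need $\tilde\Omega(n^{1+1/(2t)})$ bits for fixed $t$. The proof bounds the *local information cost* ($\mathsf{LIC}$), which sums, over all nodes, the information that a node's incoming messages reveal to it about the graph. That paper asks whether its spanner bound is attainable (Open Problem 3), and whether $\mathsf{LIC}$ always equals communication complexity up to polylogarithmic factors (Open Problem 2). It also observes that $\mathsf{LIC}$ never exceeds the output size.

For $t=2$, this leaves room to raise the exponent from $5/4$ to at most $3/2$ by a better analysis of $\mathsf{LIC}$. We raise it to $5/3$ by a different method.

### 1.1 Our Results

All bounds hold for randomized algorithms with success probability $1/2$, shared randomness, and unrestricted local computation. As in [Rob21], each message counts as at least $\log n$ bits. Unless stated otherwise, algorithms are asynchronous or run for polynomially many synchronous rounds.

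- **3-spanners.** For a constant $c>0$, computing a 3-spanner with at most $cn^{5/3}/\log n$ edges requires $\Omega(n^{5/3})$ bits, even if all pairs of nodes can communicate (Theorem 2). The same holds for 4-spanners and additive $+2$ spanners of this size. The best published bound we know of is the $\tilde\Omega(n^{5/4})$ of [Rob21].

- **Communication versus local information.** Computing a 3-spanner with $O(n^{3/2})$ edges has local information cost $O(n^{3/2}\log n)$. Its communication complexity is therefore larger by a factor of $\Omega(n^{1/6}/\log n)$. This answers Open Problem 2 of [Rob21] negatively on the spanner problem itself, and Open Problem 3 negatively for $t=2$ (Corollary 1).

- **Sparser inputs and fault tolerance.** Let $M_f=\sqrt{f+1}\,n^{3/2}$. Every graph has an $f$-vertex-fault-tolerant 3-spanner with $O(M_f)$ edges [BDPV18]. For inputs with at most $m$ edges, where $M_f\log n\le m\le n^2$, put
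$$L=n\big((f+1)m\big)^{1/3}=M_f\cdot(m/M_f)^{1/3}.$$
Finding such a spanner with at most $cL/\log n$ edges requires $\Omega(L)$ bits (Theorem 2). Thus, whenever $m$ is polynomially larger than $M_f$, so is the communication.

- **Distance labels and time bounds.** Computing distance labels of stretch below 5 and total length at most $cn^{5/3}$ requires $\Omega(n^{5/3})$ bits (Theorem 3). Finding a 3-spanner with at most $cn^{5/3}/\log n$ edges takes $\tilde\Omega(n^{2/3})$ rounds in the node-capacitated clique and in the gossip model with $O(\log n)$-bit messages (Corollary 2). The corresponding round bounds in [Rob21] are $\tilde\Omega(n^{1/4})$.

We do not prove a matching upper bound, and our results do not cover stretch 5 or more.

### 1.2 Technical Approach of the Lower Bound

We describe the case $f=0$ and $m=n^2$. Suppose that a typical node sends and receives $s$ bits, and let $\Delta$ be a large constant times $s$. Our graph has six layers of $\Theta(n)$ nodes each:

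$$W_0\ \overset{\text{gray}}{\text{———}}\ V_0\ \overset{\text{blue}}{\text{———}}\ U_0\ \overset{\text{red}}{\text{———}}\ U_1\ \overset{\text{blue}}{\text{———}}\ V_1\ \overset{\text{gray}}{\text{———}}\ W_1 .$$

As in [Rob21], sparse red edges are hidden among blue edges, which form dense blocks. Our blocks have size $\Delta$, and there are $K=\Theta(n^2/\Delta)$ red edges in expectation. Most pairs that could carry a red edge are then at distance at least 5. A 3-spanner implicitly asserts that none of these pairs is an edge. We show that this assertion is expensive.

To do so, we insert red edges without changing the transcript. When $uv$ is inserted, node $u$ compensates by changing some blue edges. This is usually possible because $u$ has many more random blue edges than transcript bits, and random IDs prevent it from telling the colors apart. The change disturbs up to $\Delta$ nodes in the next layer. Each of them compensates by changing gray edges.

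Repeating this would disturb ever more nodes. However, the gray graph is dense, so all compensations, for all insertions, can use the *same* set $Q$ of $2\Delta$ outer nodes. We choose $Q$ so that its members communicate only $O(\Delta s)$ bits in total, and we ignore their transcripts. This costs a factor $2^{O(\Delta s)}$ in a counting argument, while the insertions gain a factor $2^{\Omega(K)}$. We obtain a contradiction when $\Delta s$ is much smaller than $n^2/\Delta$, that is, when $s$ is a small multiple of $n^{2/3}$.

The main difficulty is that compensation succeeds only with constant probability at each node, whereas one insertion can disturb $\Delta$ nodes. We handle this with an exact decomposition (Lemma 6). It freezes a small fraction of $u$'s blue pairs and leaves the rest entirely free. Our masking lemma (Lemma 2) fails with exponentially small probability, so we can apply it simultaneously to every frozen set and every short local transcript. This is also why the argument permits arbitrary interaction.

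### 1.3 Can We Use the Local Information Cost or Two Parties?

The local information cost cannot yield our bound. We spell out the secure-computation argument of [Rob21] for the clique. Fix a rule that assigns to each graph a 3-spanner with $O(n^{3/2})$ edges. Let $X_i$ be the input of node $i$, and let $O_i$ list its spanner edges.

By [BGW88], three or more fault-free parties with private channels can compute any function so that the distribution of each party's view depends only on its own input and output. The protocol has a fixed communication pattern and can be run asynchronously. For the messages $\Pi_i$ that node $i$ receives in this protocol, and for any input distribution,
$$\sum_i \mathbf I[\Pi_i:G\mid X_i]\le\sum_i\mathbf H[O_i]=O(n^{3/2}\log n).\tag{1}$$
The left-hand side is the local information cost of the protocol.

Splitting the nodes between two parties does not give a hard spanner problem either. Each party applies the fixed rule to its internal edges, and both apply it to the cut, which both know. The union is a 3-spanner with $O(n^{3/2})$ edges, obtained without communication.

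### 1.4 Additional Related Work

The closest techniques come from one-round distributed sketching. Nelson and Yu [NY19], Assadi, Kol, and Oshman [AKO20], and Robinson and Tan [RT26] all exploit a small set of shared neighbors whose messages are too short to convey what they see. Our set $Q$ plays this role. Robinson and Tan also use a random partition of IDs to find neighborhoods that produce the same message. We need to compare the *numbers* of such neighborhoods, across two layers of nodes and under interaction. Our final count is in the spirit of corruption bounds [Raz92].

The red pairs form a blow-up of a point-line incidence graph. Such blow-ups appear in size lower bounds for fault-tolerant spanners [BDPV18], and their sparse subgraphs appear in the enumeration of graphs without short even cycles [MS16].

Other $\mathsf{KT}_1$ lower bounds concern comparison-based algorithms [AGPV90, PPPR21] or problems that are already hard for two parties [DPP+24]. Spanners under an edge partition are studied in [FWY20]. Message-efficient spanner constructions are known with unbounded message size [BEIK19], and with a polynomial additive error [GK18, GP18, IKM26].

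### 1.5 Roadmap

Section 2 specifies the models. Section 3 develops the tools concerning transcripts, and Section 4 constructs the hard distribution. Section 5 proves the lower bound and derives its consequences. The appendix states the standard inequalities we use.

## 2 Distributed Computing Models

The input is a connected graph $G$ on $n$ nodes with distinct IDs from $[n]$. Each node knows $n$, its own ID, and the IDs of its neighbors in $G$. Any node can send a message to any other node. A message includes the sender's ID and so has at least $\log n$ bits. Logarithms are to base 2. The *communication complexity* is the worst-case total number of bits sent.

In the *asynchronous clique*, a node acts when it wakes up and whenever it receives a message. We use a single schedule: all nodes wake up in order of ID, and messages are then delivered one at a time in the order in which they were sent. In the synchronous *congested clique*, the algorithm runs for at most $\tau$ rounds, with $O(\log n)$ bits per link per round. The $\mathsf{CONGEST}$ $\mathsf{KT}_1$ model additionally restricts messages to edges of $G$, so our lower bounds apply to it as well.

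At the end, each node outputs a string. For a spanner, this is a list of incident edges, and $H$ is the union of the lists. We say that $H$ is an *$f$-vertex-fault-tolerant $k$-spanner* if $H-Z$ is a $k$-spanner of $G-Z$ for every set $Z$ of at most $f$ nodes. Ordinary spanners are the case $f=0$.

## 3 Transcripts and Masking

### 3.1 Transcripts

Fix a deterministic algorithm. The *local transcript* $\pi_i$ of the node with ID $i$ lists, in order, its sent and received messages with their other endpoints, followed by its output. In the synchronous model, it also records the round of each message.

We encode local transcripts with a prefix-free code and write $\pi=(\pi_1,\dots,\pi_n)$ and $|\pi|=\sum_i|\pi_i|$. For a fixed set of IDs, at most $2^x$ tuples of local transcripts have total length at most $x$. If an execution sends $C$ bits and its outputs have total length $\Lambda$, a straightforward encoding gives
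$$|\pi|=O\Big(n+\Lambda+C\cdot\frac{\log(n\tau)}{\log n}\Big),\tag{2}$$
where we put $\tau=1$ in the asynchronous model.

For a local transcript $\sigma$, let $\mathcal S_i(\sigma)$ be the family of ID sets $A\subseteq[n]\setminus\{i\}$ that are consistent with $\sigma$. This means that node $i$, given neighbor set $A$ and the incoming messages of $\sigma$, produces exactly the outgoing messages and output of $\sigma$. A transcript is *feasible* if it arises from a finite execution on some graph.

**Lemma 1.** *If $\pi$ and $\pi'$ are feasible and $\mathcal S_i(\pi_i)\cap\mathcal S_i(\pi'_i)\ne\emptyset$ for every $i$, then $\pi=\pi'$.*

*Proof.* Give each node an input from its intersection and run the algorithm on the clique. These inputs need not describe a graph. By induction on the steps of the schedule, each node receives the messages prescribed by $\pi$ and hence acts as prescribed by $\pi$. So the run has transcript $\pi$. By the same argument, it has transcript $\pi'$. ∎

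### 3.2 The Masking Lemma

The next definition measures how well a node can compensate for a change at $j$ by changing its adjacencies to $T$.

**Definition 1.** For a set family $S$, let
$$\mathrm{vol}_S(X,T)=\big|\{X'\in S: X'\setminus T=X\setminus T\}\big|.$$
For $X\in S$ and $j\notin T$, the *exposure* of $j$ is
$$\ell_S(X,T,j)=\Big(1-\frac{\mathrm{vol}_S(X\triangle\{j\},T)}{\mathrm{vol}_S(X,T)}\Big)_+\in[0,1],$$
where $x_+=\max(x,0)$. For a set $J$ disjoint from $T$, let $\ell_S(X,T,J)$ be the average exposure over $j\in J$.

**Lemma 2 (Masking).** *For every $\epsilon\in(0,1)$ there is $c(\epsilon)>0$ such that the following holds for all sufficiently large $k$. Let $T,J$ be disjoint sets of nodes with $|T|=k\le|J|$, and let $X_0$ be a set of nodes disjoint from $T$. Let $\mathcal S$ be any family of ID sets.*

*Independently choose a uniform bijection $\phi$ from nodes to IDs and a uniform subset $Y\subseteq T$. Put $X=X_0\cup Y$ and $S=\{X':\phi(X')\in\mathcal S\}$. Then*
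$$\Pr\big[X\in S\text{ and }\ell_S(X,T,J)>\epsilon\big]\le2^{-c(\epsilon)k}.$$

*Proof.* Put $\delta=\epsilon/48$, $\theta=\delta^2/32$, and $k'=\lfloor k/6\rfloor\ge k/8$. Write $T=\{t_1,\dots,t_k\}$ and $T_i=\{t_1,\dots,t_i\}$. For $X\in S$, define
$$\ell_{\rm in}=\frac1{k'}\sum_{i=1}^{k'}\ell_S(X,T_{i-1},t_i),\qquad \ell_{\rm out}=\frac1{k'}\sum_{i=1}^{k'}\ell_S(X,T_{i-1},J).$$
Call $Y$ *balanced* if $k/3\le|Y|\le2k/3$. Let $\mathcal B$ be the event that $X\in S$, $Y$ is balanced, and $\ell_{\rm out}/12-\ell_{\rm in}\ge\delta$.

*Step 1: $\Pr[\mathcal B]\le2^{-2\theta k}$.* Condition on $A=\phi(X)\in\mathcal S$, on $I=\phi(T\cup J)$, and on a balanced value of $|Y|$. Reveal $\phi(t_1),\dots,\phi(t_{k'})$ one by one.

Before step $i$, the set $Y\cap T_{i-1}$ is known. At least $k/6$ of the remaining nodes of $T$ lie in $Y$, and at least $k/6$ lie outside $Y$. By symmetry among these nodes, each of the events $t_i\in Y$ and $t_i\notin Y$ has conditional probability at least $1/6$. By symmetry among IDs, $\phi(t_i)$ is uniform on $(I\cap A)\setminus\phi(T_{i-1})$ in the first case and on $(I\setminus A)\setminus\phi(T_{i-1})$ in the second. Hence every ID in $I\setminus\phi(T_{i-1})$ is chosen with probability at least $1/(6|I|)\ge1/(12|J|)$.

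We have $\ell_S(X,T_{i-1},j)=\ell_{\mathcal S}(A,\phi(T_{i-1}),\phi(j))$. The conditional expectation $e_i$ of $\ell_S(X,T_{i-1},t_i)$ before step $i$ therefore satisfies
$$e_i\ge\frac1{12|J|}\sum_{x\in I\setminus\phi(T_{i-1})}\ell_{\mathcal S}(A,\phi(T_{i-1}),x)\ge\frac1{12}\,\ell_S(X,T_{i-1},J).$$
The last inequality holds whatever $\phi(J)$ turns out to be. Thus $\mathcal B$ implies
$$\sum_{i\le k'}\big(e_i-\ell_S(X,T_{i-1},t_i)\big)\ge\delta k'.$$
By Azuma's inequality, this has probability at most $e^{-\delta^2k'/2}\le2^{-2\theta k}$.

*Step 2: large exposure on a dense set makes $\mathcal B$ likely.* Fix $\phi$, and let $\mathcal D=\{X'\in S:X'\setminus T=X_0\}$. The value $\ell_S(X,T,J)$ is the same for all $X\in\mathcal D$. Call $\phi$ *bad* if $|\mathcal D|\ge2^{(1-\theta)k}$ and this value exceeds $\epsilon$. Suppose that $\phi$ is bad, and let $X$ be uniform in $\mathcal D$.

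For $j\in J$, split the $2^k$ sets $X_0\cup Y$ into classes according to their part outside $T_{i-1}$. In each class, let $\nu$ count the sets in $S$, and let $\nu'$ count the sets that lie in $S$ after $j$ is flipped. Summing over the classes gives
$$\mathbf E\,\ell_S(X,T_{i-1},j)=\frac{\sum(\nu-\nu')_+}{\sum\nu}\ge\frac{(\sum\nu-\sum\nu')_+}{\sum\nu}=\ell_S(X,T,j).$$
Consequently, $\mathbf E\,\ell_{\rm out}>\epsilon=48\delta$.

Next, let $q_i=\Pr[t_i\in X\mid X\setminus T_i]$. Fix $X\setminus T_i$, and let $\nu_0,\nu_1$ count the corresponding sets of $\mathcal D$ without and with $t_i$. Their exposures $\ell_S(X,T_{i-1},t_i)$ sum to $|\nu_0-\nu_1|$. Hence
$$\mathbf E\,\ell_S(X,T_{i-1},t_i)=\mathbf E\,|1-2q_i|.$$
Write $h$ for the binary entropy function. Pinsker's inequality and the chain rule give
$$\frac12\sum_{i=1}^k\mathbf E(1-2q_i)^2\le\sum_{i=1}^k\mathbf E[1-h(q_i)]=k-\log|\mathcal D|\le\theta k.$$
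By Cauchy–Schwarz, $\mathbf E\,\ell_{\rm in}\le\sqrt{2\theta k/k'}\le\delta$.

So $\ell_{\rm out}/12-\ell_{\rm in}$ has mean at least $3\delta$. Since it is at most 1, it is at least $\delta$ on at least a $2\delta$ fraction of $\mathcal D$. By Hoeffding's inequality, the unbalanced fraction of $\mathcal D$ is at most $2e^{-k/18}2^{\theta k}\le\delta$. Returning to uniform $Y$, we obtain $\Pr[\mathcal B\mid\phi]\ge\delta2^{-\theta k}$ for every bad $\phi$.

*Step 3.* The two steps imply $\Pr[\phi\text{ is bad}]\le2^{-\theta k}/\delta$. If $\phi$ is not bad, the event in the lemma has conditional probability at most $2^{-\theta k}$. The lemma follows with $c(\epsilon)=\theta/2$. ∎

## 4 A Lower Bound Construction for 3-Spanners

Let $g\ge2$ and $d$ be powers of two with $1\le d\le g$, and let $\beta\ge1$ be an integer. Define
$$\Delta=g\beta,\qquad N=g\Delta,\qquad p=\frac1{100d},\qquad K=pN\Delta.$$
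We assume that $\Delta$ exceeds a sufficiently large absolute constant and that $6N\le n\le12N$. Note that $d\le\Delta$, $n\le12\Delta^2$, and $K\ge\Delta^2/100$. For the $\Omega(n^{5/3})$ bound, the reader may think of $\beta=d=g$.

There are six *layers* $U_s,V_s,W_s$, for $s\in\{0,1\}$. Each is a copy of $\mathbb F_g\times\mathbb F_g\times[\beta]$ and so has $N$ nodes. Within a layer, the $\Delta$ nodes with a given first coordinate form a *block*. The $\beta$ nodes with given first two coordinates form a *cell*. Partition $\mathbb F_g$ into *groups* of size $d$, and number the elements of each group from 1 to $d$. This also groups and numbers the blocks of each layer.

The potential edges are the following.

- A **red pair** joins $(a,x,i)\in U_0$ and $(a',x',i')\in U_1$ whenever $x+x'=aa'$.
- A **blue pair** joins nodes of $U_s$ and $V_s$ with the same first coordinate.
- A **gray pair** joins nodes of $V_s$ and $W_s$ whose first coordinates are in the same group.

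The red partners of a node in $U_s$ consist of exactly one cell in each block of $U_{1-s}$. Thus it has $\Delta$ red partners, and there are $N\Delta$ red pairs.

We sample $G$ from the distribution $\mu$ that includes each red pair with probability $p$ and each blue or gray pair with probability $1/2$, all independently. The remaining $n-6N$ nodes are leaves attached to a fixed node of $W_0$. Every such graph has at most $6dN\Delta$ edges. Finally, IDs are assigned by an independent uniform bijection $\phi$. Nodes are not told any colors or coordinates.

### 4.1 Far Pairs

A red pair $uv$ is *$f$-far* in a graph if deleting some set of at most $f$ nodes other than $u,v$ leaves $u$ and $v$ at distance at least 5.

**Lemma 3.** *Suppose that $\beta\le(f+1)d$. With probability at least $0.9$, the graph $G$ is connected and at least half of the red pairs are $f$-far in $G$.*

*Proof.* Fix a red pair $uv$. Let $Z$ consist of the neighbors of $u$ in the cell of $v$ and the neighbors of $v$ in the cell of $u$. We claim that if $uv\notin E(G)$, then $u$ and $v$ have distance at least 5 in $G-Z$.

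The potential edges form a bipartite graph, so it suffices to consider paths of length 3. Such a path has one or three red edges. With one red edge, it has, up to symmetry, the form $u,b,u',v$, where $ub$ and $bu'$ are blue. Then $u'$ is in the block of $u$. Both are red partners of $v$, so they share a cell, and $u'\in Z$.

With three red edges, the path is $u,v',u',v$. Writing $a_w$ for the first coordinate of $w$, the equations of the four red pairs give $(a_u-a_{u'})(a_v-a_{v'})=0$. Thus $u'$ shares a block with $u$, or $v'$ shares a block with $v$. As before, one of them lies in $Z$. This proves the claim.

Now $\Pr[uv\in E(G)]\le1/100$ and $\mathbf E|Z|=2p\beta\le(f+1)/50$. By Markov's inequality, $uv$ fails to be $f$-far with probability at most $0.03$. More than half of the pairs therefore fail with probability at most $0.06$.

For connectivity, three conditions suffice:

- Any two nodes of $V_s$ in the same group have a common gray neighbor.
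- Each node of $U_s\cup W_s$ has a neighbor in $V_s$.
- Each group of $U_0$ has a red edge to each group of $U_1$.

These are $O(n^2)$ events, each failing with probability $e^{-\Omega(\Delta)}$. For the last type, there are $d^2\Delta\beta$ red pairs between the two groups. A union bound finishes the proof. ∎

## 5 The Communication Cost of 3-Spanners

Our main technical result says that a short transcript cannot rule out half of the red pairs, even to an observer who knows the ID assignment.

**Theorem 1.** *There is an absolute constant $\lambda>0$ with the following property. Consider the distribution of Section 4, any deterministic algorithm, and any map $F$ that assigns a set of red pairs to each ID assignment and transcript. Let $\Pi$ be the transcript on input $(G,\phi)$. Then*
$$\Pr\Big[\,|\Pi|\le\lambda N\Delta,\quad|F(\phi,\Pi)|\ge\tfrac12N\Delta,\quad F(\phi,\Pi)\cap E(G)=\emptyset\,\Big]\le2^{-\lambda\Delta}.$$

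### 5.1 Proof of Theorem 1

**High-level overview.** We first show that, outside a tiny set of graphs, almost all nodes have small exposure under every short local transcript (Lemma 4). We then fix a transcript and drop the constraints of a set $Q$ of outer nodes. Inserting a red edge now preserves a constant fraction of the consistent graphs on average (Lemmas 5 and 6). Repeating this shows that graphs avoiding $F$ have an exponentially small share of the probability (Lemma 7). Finally, we sum over transcripts.

Using the function $c(\cdot)$ of Lemma 2, choose constants in the following order. Let $c_1=c(1/50)$, and take $\xi\in(0,1/4]$ with $h(\xi)\le c_1/4$. Then set
$$\eta=\frac{\xi}{100},\qquad c_2=c(\eta),\qquad\gamma=\frac{\min(c_1,c_2)}8,\qquad\lambda=\min\Big(\frac{\gamma\eta}4,\frac1{6400}\Big).$$
A local transcript is *short* if it has at most $\gamma\Delta$ bits.

Write $\Gamma_G(w)$ for the neighborhood of $w$, and put $S_w(\sigma)=\{X:\phi(X)\in\mathcal S_{\phi(w)}(\sigma)\}$. For $z\in[d]$, let $Q_z\subseteq W_0\cup W_1$ be the union of the blocks numbered $z$. We use four kinds of sets, each of size $\Delta$:

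- For $u\in U_s$, let $J_u$ be its red partners and $B_u$ its blue partners.
- For $b\in V_s$, let $J_b$ be its blue partners and $Q_{b,z}$ its gray partners in $Q_z$.

**Definition 2.** Fix $\phi$ and $G$. A node $u\in U_s$ is *exceptional* if there are a short $\sigma$ and a set $T\subseteq B_u$ with $|T|\ge(1-\xi)\Delta$ such that
$$\Gamma_G(u)\in S_u(\sigma)\quad\text{and}\quad\ell_{S_u(\sigma)}(\Gamma_G(u),T,J_u)>1/50.$$
A node $b\in V_s$ is *exceptional* if there are a short $\sigma$ and $z\in[d]$ such that
$$\Gamma_G(b)\in S_b(\sigma)\quad\text{and}\quad\ell_{S_b(\sigma)}(\Gamma_G(b),Q_{b,z},J_b)>\eta.$$
The graph $G$ is *typical* if each of $U_0,U_1,V_0,V_1$ has at most $\eta N$ exceptional nodes.

**Lemma 4.** *With probability at least $1-2^{-\gamma\Delta}$ over $\phi$,*
$$\mu(G\text{ is not typical})\le\zeta:=2^{-\gamma\eta N\Delta/2}.\tag{3}$$

*Proof.* Fix a node $w$ in one of the four layers, a short $\sigma$, and a set $T$ as in Definition 2, with $T=Q_{w,z}$ if $w\in V_s$. Condition on $\phi(w)$ and $\Gamma_G(w)\setminus T$. The family $\mathcal S_{\phi(w)}(\sigma)$ is now fixed, and Lemma 2 applies to the other $n-1$ nodes.

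Take a union bound over $\sigma$ and $T$. A node of $U_s$ is exceptional with probability at most
$$2^{\gamma\Delta}\cdot2^{h(\xi)\Delta}\cdot2^{-c_1(1-\xi)\Delta}\le2^{-3\gamma\Delta}.$$
For a node of $V_s$, the bound is $d\,2^{\gamma\Delta}2^{-c_2\Delta}\le2^{-3\gamma\Delta}$.

By Markov's inequality, all but a $4N2^{-2\gamma\Delta}\le2^{-\gamma\Delta}$ fraction of assignments $\phi$ make every node exceptional with probability at most $2^{-\gamma\Delta}$ over $G$. Fix such an assignment. Whether a node is exceptional depends only on its neighborhood, and neighborhoods within a layer are independent. Thus $G$ fails to be typical with probability at most $4\cdot2^N\cdot2^{-\gamma\Delta\eta N}\le\zeta$. ∎

Fix an assignment $\phi$ satisfying (3). For the next three lemmas, also fix a feasible transcript $\pi$ with $|\pi|\le\lambda N\Delta$ and an index $z\in[d]$. Abbreviate $S_w=S_w(\pi_{\phi(w)})$, $Q=Q_z$, and $Q_b=Q_{b,z}$. Define
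$$\Omega=\Omega(\pi,z)=\{G\in\operatorname{supp}\mu:\Gamma_G(w)\in S_w\text{ for every }w\notin Q\}.$$

For $G\in\Omega$ and $u\in U_0\cup U_1$, form a random set $T_u\subseteq B_u$ by including each $b$ independently with probability $1-\ell_{S_b}(\Gamma_G(b),Q_b,u)$. Informally, these are the blue pairs that $u$ is free to change. For $v\in J_u$, put
$$\alpha_G(u,v)=1-\mathbf E_{T_u}\,\ell_{S_u}(\Gamma_G(u),T_u,v)\in[0,1].$$

**Lemma 5.** *If $G\in\Omega$ is typical, then for each $s\in\{0,1\}$,*
$$\sum_{u\in U_s}\sum_{v\in J_u}\big(1-\alpha_G(u,v)\big)\le N\Delta/10.$$

*Proof.* At most $\lambda N/\gamma\le\eta N$ local transcripts in $\pi$ are not short. Call a node *regular* if its local transcript is short and it is not exceptional. Each of $U_s,V_s$ has at most $2\eta N$ nodes that are not regular. Therefore
$$\sum_{u\in U_s}\mathbf E|B_u\setminus T_u|=\Delta\sum_{b\in V_s}\ell_{S_b}(\Gamma_G(b),Q_b,J_b)\le3\eta N\Delta.$$
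Markov's inequality gives
$$\sum_{u\in U_s}\Pr\big[|T_u|<(1-\xi)\Delta\big]\le3\eta N/\xi=0.03N.$$
If $u$ is regular and $|T_u|\ge(1-\xi)\Delta$, its average exposure over $J_u$ is at most $0.02$. The sum in the lemma is thus at most $(2\eta+0.03+0.02)N\Delta\le N\Delta/10$. ∎

The next lemma combines the two layers of compensation. Write $\mathrm{red}(G)$ for the set of red edges of $G$.

**Lemma 6.** *For every set $R$ of red pairs and every red pair $uv\notin R$,*
$$\big|\{G\in\Omega:\mathrm{red}(G)=R\cup\{uv\}\}\big|\ \ge\sum_{G\in\Omega:\ \mathrm{red}(G)=R}\alpha_G(u,v)\,\alpha_G(v,u).$$

*Proof.* The *pairs of $u$* are the blue pairs $ub$ and the gray pairs between $b$ and $Q_b$, for $b\in B_u$. Define the pairs of $v$ in the same way. These two collections involve disjoint sets of nodes.

Fix the status of all other blue and gray pairs. It suffices to prove the inequality under each such choice. Nodes outside $Q\cup\{u,v\}\cup B_u\cup B_v$ now have fixed neighborhoods. We may assume that they satisfy their constraints, since otherwise both sides are zero.

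Let $y\in\{0,1\}^{B_u}$ describe the blue edges of $u$, and let $X(y)$ be its neighborhood when the red edge set is $R$. For $b\in B_u$, let $w_b(y_b)$ be the number of choices of its edges to $Q_b$ that put its neighborhood in $S_b$. Nodes of $Q$ impose no constraints, so these choices can be made separately for each $b$. Moreover, $\alpha_G(u,v)$ now depends only on $y$; call it $\alpha(y)$.

The two sides of the inequality factor as $Z_uZ_v$ and $Z'_uZ'_v$, where
$$Z_u=\sum_{y:\,X(y)\cup\{v\}\in S_u}\ \prod_bw_b(y_b),\qquad Z'_u=\sum_{y:\,X(y)\in S_u}\alpha(y)\prod_bw_b(y_b).$$
Terms with product zero are omitted, and $Z_v,Z'_v$ are defined symmetrically. It remains to show that $Z_u\ge Z'_u$.

Put $\kappa_b=\min(w_b(0),w_b(1))$. For $T\subseteq B_u$, define
$$\omega(T,y)=\prod_{b\in T}\kappa_b\prod_{b\in B_u\setminus T}\big(w_b(y_b)-\kappa_b\big)\ge0.$$
Then $\sum_T\omega(T,y)=\prod_bw_b(y_b)$. By Definition 1, node $b$ enters $T_u$ with probability $\kappa_b/w_b(y_b)$. Hence $\Pr[T_u=T]=\omega(T,y)/\prod_bw_b(y_b)$, and
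$$\begin{aligned}
Z_u&=\sum_T\ \sum_{y:\,X(y)\cup\{v\}\in S_u}\omega(T,y),\\
Z'_u&=\sum_T\ \sum_{y:\,X(y)\in S_u}\omega(T,y)\,\big(1-\ell_{S_u}(X(y),T,v)\big).
\end{aligned}$$

Fix $T$ and the coordinates of $y$ outside $T$. The weight $\omega=\omega(T,y)$ does not depend on the remaining coordinates. Let $\nu_0$ count their settings with $X(y)\in S_u$, and let $\nu_1$ count those with $X(y)\cup\{v\}\in S_u$. The contribution to $Z_u$ is $\omega\nu_1$, while the contribution to $Z'_u$ is $\omega\min(\nu_0,\nu_1)$. ∎

**Lemma 7.** *Let $F$ be a set of at least $N\Delta/2$ red pairs, and let $r=\lfloor K/16\rfloor$. Then*
$$\mu\big(\{G\in\Omega:E(G)\cap F=\emptyset\}\big)\le2^{-r}\mu(\Omega)+2\zeta.$$

*Proof.* Let $\Omega_j$ contain the graphs of $\Omega$ with exactly $j$ edges in $F$. Suppose that $j<r$ and that $G\in\Omega_j$ is typical. Using Lemma 5 and the inequality $xx'\ge1-(1-x)-(1-x')$ on $[0,1]^2$, we get
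$$\sum_{uv\in F\setminus E(G)}\alpha_G(u,v)\alpha_G(v,u)\ge\frac{N\Delta}2-j-\frac{N\Delta}5\ge\frac{N\Delta}4.$$

The probability of a graph in the support depends only on its number of red edges. One more red edge multiplies it by $p/(1-p)\ge p$. Apply Lemma 6 to all $R$ with $|R\cap F|=j$ and all $uv\in F\setminus R$, weight by these probabilities, and sum. Every graph of $\Omega_{j+1}$ is counted $j+1$ times. With (3), this gives
$$(j+1)\,\mu(\Omega_{j+1})\ge\frac K4\big(\mu(\Omega_j)-\zeta\big).$$
Since $j+1\le K/16$, the condition $\mu(\Omega_j)\ge2\zeta$ implies $\mu(\Omega_{j+1})\ge2\mu(\Omega_j)$. So either $\mu(\Omega_0)<2\zeta$, or induction yields $\mu(\Omega)\ge\mu(\Omega_r)\ge2^r\mu(\Omega_0)$. ∎

We now sum over transcripts, keeping $\phi$ fixed. Let $\mathcal P$ be the set of feasible $\pi$ with $|\pi|\le\lambda N\Delta$ and $|F(\phi,\pi)|\ge N\Delta/2$. Then $|\mathcal P|\le2^{\lambda N\Delta}$.

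The sets $Q_1,\dots,Q_d$ are disjoint. For each $\pi\in\mathcal P$, we can therefore choose $z(\pi)$ so that the local transcripts of $Q_{z(\pi)}$ have total length at most
$$\lambda N\Delta/d=100\lambda K\le K/64.$$
Classify the transcripts by $z(\pi)$ and by these local transcripts. There are at most $d\,2^{K/64}$ classes.

Within a class, the sets $\Omega(\pi,z(\pi))$ are pairwise disjoint. Indeed, a graph in two of them supplies a common consistent input at every node outside $Q_{z(\pi)}$. At the other nodes, the two local transcripts are equal, and feasibility supplies a consistent input. Lemma 1 then says that the transcripts coincide. Hence
$$\sum_{\pi\in\mathcal P}\mu\big(\Omega(\pi,z(\pi))\big)\le d\,2^{K/64}.$$

A graph that produces $\pi$ belongs to $\Omega(\pi,z(\pi))$. By Lemma 7, the event in Theorem 1 has probability, given $\phi$, at most
$$2^{-r}d\,2^{K/64}+2\zeta\,2^{\lambda N\Delta}\le2d\,2^{-3K/64}+2\cdot2^{-\gamma\eta N\Delta/4}=2^{-\Omega(\Delta^2)}.$$
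Assignments violating (3) contribute at most $2^{-\gamma\Delta}$. For large $\Delta$, the total is at most $2^{-\lambda\Delta}$. This proves Theorem 1. ∎

### 5.2 Lower Bounds for Distributed Spanner Algorithms

**Theorem 2.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$. Let $f\ge0$ and $m$ be integers with $\sqrt{f+1}\,n^{3/2}\log n\le m\le n^2$, and put $L=n((f+1)m)^{1/3}$.*

*Suppose that, on every connected $n$-node graph with at most $m$ edges, an algorithm outputs with probability at least $1/2$ an $f$-vertex-fault-tolerant 4-spanner with at most $cL/\log n$ edges. Then its communication complexity is*

1. *$\Omega(L)$ bits in the asynchronous $\mathsf{KT}_1$ clique;*
2. *$\Omega\big(L\log n/\log(n\tau)\big)$ bits if it takes at most $\tau$ rounds in the $\mathsf{KT}_1$ congested clique or in $\mathsf{CONGEST}$ $\mathsf{KT}_1$.*

*In particular, for $f=0$ and $m=n^2$, both bounds are $\Omega(n^{5/3})$, provided that $\tau\le\operatorname{poly}(n)$ in the second.*

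Every 3-spanner is a 4-spanner, also in the fault-tolerant sense, and every additive $+2$ spanner is a 3-spanner. So the theorem covers these problems too.

*Proof.* We first choose the parameters. Let $D=((f+1)m)^{1/3}$. The assumptions give $\sqrt{(f+1)n}\,\log^{1/3}n\le D\le n$. Choose a power of two $g\in[10n/D,20n/D)$ and put $\beta=\lfloor n/(6g^2)\rfloor$. For large $n$,
$$\beta\ge f+1,\qquad \frac n{12}\le N\le\frac n6,\qquad\frac D{240}\le\Delta\le\frac D{60}.$$
Choose a power of two $d\in[\beta/(f+1),\,2\beta/(f+1))$. Since $\beta=\Delta/g\le D^2/(600n)$,
$$1\le d\le\frac{m}{300nD}\le g.$$
Thus Section 4 and Lemma 3 apply. The graphs have at most $6dN\Delta\le m$ edges, and $N\Delta=\Theta(L)$.

The transcript contains the outputs and hence determines $H$. Let $F(\phi,\Pi)$ be the set of red pairs that are $f$-far in $H$. If $H$ is a correct spanner, no edge of $G$ belongs to $F$. Since $H\subseteq G$, every pair that is $f$-far in $G$ does belong to $F$.

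By Lemma 3, with probability at least $0.45$ the input is connected, the algorithm succeeds, and $F$ consists of at least $N\Delta/2$ non-edges. Fix the algorithm's random bits so that this still holds with probability at least $0.45$ over $(G,\phi)$.

On these inputs, the outputs have total length $O(cL)$, and $n=o(L)$. Suppose that $c$ is small enough and that the communication is below a sufficiently small constant times the claimed bound. Then (2) gives $|\Pi|\le\lambda N\Delta$ on these inputs, contradicting Theorem 1. ∎

Combining Theorem 2 with (1) answers the two questions from the introduction.

**Corollary 1.** *For a sufficiently large constant $a$ and any error bound at most $1/2$, computing a 3-spanner with at most $an^{3/2}$ edges in the asynchronous $\mathsf{KT}_1$ clique has local information cost $O(n^{3/2}\log n)$ and communication complexity $\Omega(n^{5/3})$.*

*Moreover, for fixed $\epsilon<1/6$, no polynomial-time $\mathsf{CONGEST}$ $\mathsf{KT}_1$ algorithm finds a 3-spanner with $O(n^{3/2+\epsilon})$ edges with probability at least $1/2$ while sending $\tilde O(n^{5/4})$ bits.*

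The argument does not require the output to be a subgraph.

**Theorem 3.** *There is a constant $c>0$ with the following property. Suppose that on every connected graph, with probability at least $1/2$, the outputs of an algorithm have total length at most $cn^{5/3}$ and jointly determine estimates satisfying*
$$\mathrm{dist}_G(u,v)\le\hat d(u,v)<5\,\mathrm{dist}_G(u,v)\qquad\text{for all }u\ne v.$$
*If the algorithm runs in the asynchronous $\mathsf{KT}_1$ clique, or for polynomially many rounds in the $\mathsf{KT}_1$ congested clique, its communication complexity is $\Omega(n^{5/3})$ bits.*

*Proof.* Repeat the proof of Theorem 2 with $f=0$ and $m=n^2$, taking $F$ to be the red pairs with $\hat d(u,v)\ge5$. On a successful run, this set contains every $0$-far pair and no edge. ∎

For example, Theorem 3 applies to the stretch-3 distance labels of Thorup and Zwick [TZ05], whose total length is $\tilde O(n^{3/2})$.

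Finally, we follow [Rob21] in converting communication bounds into time bounds. In the *node-capacitated clique* [AGG+19], each node sends $O(\log n)$ messages of $O(\log n)$ bits per round. In the *push-pull gossip model* with limited bandwidth, each node initiates one exchange of $O(\log n)$ bits per round.

**Corollary 2.** *Finding a 3-spanner with at most $cn^{5/3}/\log n$ edges with probability at least $1/2$ takes $\Omega(n^{2/3}/\log^2n)$ rounds in the node-capacitated clique and $\Omega(n^{2/3}/\log n)$ rounds in the push-pull gossip model with limited bandwidth.*

*Proof.* We may assume that the algorithm takes at most $n$ rounds. One round can be simulated in $O(\log n)$ rounds of the congested clique, using $O(n\log^2n)$ bits in the first model and $O(n\log n)$ bits in the second. Apply Theorem 2 with $f=0$ and $m=n^2$. ∎

## 6 Future Work and Open Problems

The exponent $5/3$ comes from balancing the $\Theta(n^2/\Delta)$ red edges against the roughly $\Delta^2$ bits communicated by $Q$. Our proof treats all of these bits as potentially useful to the algorithm.

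**Open Problem 1.** Can a 3-spanner with $\tilde O(n^{3/2})$ edges be computed with $\tilde O(n^{5/3})$ bits in polynomially many rounds of the $\mathsf{KT}_1$ congested clique?

Our lower bound of $\Omega(nm^{1/3})$ is sublinear in $m$, because most edges of the construction are gray.

**Open Problem 2.** Does the same task require $\tilde\Omega(m)$ bits on graphs with $m=n^{5/3}$ edges?

## Appendix: Standard Inequalities

Let $h(q)=-q\log q-(1-q)\log(1-q)$. We use the following facts; see [CT06, MU05].

- **Chain rule.** $\mathbf H[X_1,\dots,X_k]=\sum_i\mathbf H[X_i\mid X_{i+1},\dots,X_k]$.
- **Pinsker's inequality for a bit.** $1-h(q)\ge(1-2q)^2/2$.
- **Binomial sums.** For $\xi\le1/2$, a $k$-element set has at most $2^{h(\xi)k}$ subsets of size at most $\xi k$.
- **Hoeffding's inequality.** A uniform subset $Y$ of a $k$-element set satisfies $\Pr\big[\,\big||Y|-k/2\big|\ge k/6\,\big]\le2e^{-k/18}$.
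- **Azuma's inequality.** A sum of $k$ martingale differences, each in $[-1,1]$, is at least $\delta k$ with probability at most $e^{-\delta^2k/2}$.

## References

[ADD+93] I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 1993.

[AGG+19] J. Augustine, M. Ghaffari, R. Gmyr, K. Hinnenthal, C. Scheideler, F. Kuhn, J. Li. Distributed computation in node-capacitated networks. *SPAA*, 2019.

[AGPV90] B. Awerbuch, O. Goldreich, D. Peleg, R. Vainish. A trade-off between information and communication in broadcast protocols. *J. ACM*, 1990.

[AKO20] S. Assadi, G. Kol, R. Oshman. Lower bounds for distributed sketching of maximal matchings and maximal independent sets. *PODC*, 2020.

[BDPV18] G. Bodwin, M. Dinitz, M. Parter, V. Vassilevska Williams. Optimal vertex fault tolerant spanners (for fixed stretch). *SODA*, 2018.

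[BEIK19] S. Bitton, Y. Emek, T. Izumi, S. Kutten. Message reduction in the LOCAL model is a free lunch. *DISC*, 2019.

[BGW88] M. Ben-Or, S. Goldwasser, A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*, 1988.

[BS07] S. Baswana, S. Sen. A simple and linear time randomized algorithm for computing sparse spanners in weighted graphs. *Random Structures & Algorithms*, 2007.

[CT06] T. Cover, J. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

[DPP+24] F. Dufoulon, S. Pai, G. Pandurangan, S. Pemmaraju, P. Robinson. The message complexity of distributed graph optimization. *ITCS*, 2024.

[FWY20] M. Fernandez, D. Woodruff, T. Yasuda. Graph spanners in the message-passing model. *ITCS*, 2020.

[GK18] M. Ghaffari, F. Kuhn. Distributed MST and broadcast with fewer messages, and faster gossiping. *DISC*, 2018.

[GP18] R. Gmyr, G. Pandurangan. Time-message trade-offs in distributed algorithms. *DISC*, 2018.

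[IKM26] T. Izumi, N. Kitamura, T. Masuzawa. Beating quadratic time–message trade-off in distributed minimum spanning tree construction. arXiv:2608.30299, 2026.

[KKT15] V. King, S. Kutten, M. Thorup. Construction and impromptu repair of an MST in a distributed network with o(m) communication. *PODC*, 2015.

[KPP+15] S. Kutten, G. Pandurangan, D. Peleg, P. Robinson, A. Trehan. On the complexity of universal leader election. *J. ACM*, 2015.

[MS16] R. Morris, D. Saxton. The number of $C_{2\ell}$-free graphs. *Advances in Mathematics*, 2016.

[MU05] M. Mitzenmacher, E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.

[NY19] J. Nelson, H. Yu. Optimal lower bounds for distributed and streaming spanning forest computation. *SODA*, 2019.

[PPPR21] S. Pai, G. Pandurangan, S. Pemmaraju, P. Robinson. Can we break symmetry with o(m) communication? *PODC*, 2021.

[PS89] D. Peleg, A. Schäffer. Graph spanners. *Journal of Graph Theory*, 1989.

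[Raz92] A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 1992.

[Rob21] P. Robinson. The local information cost of distributed graph spanners. arXiv:2003.09895. Short version in *SODA*, 2021.

[RT26] P. Robinson, M. M. Tan. Polynomial lower bounds for distributed graph sketching with tiny error: connectivity and spanning tree construction. arXiv:2609.05795, 2026.

[TZ05] M. Thorup, U. Zwick. Approximate distance oracles. *J. ACM*, 2005.
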